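# Zero-lifting for the clique partitioning polytope when edges are missing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an induced subgraph of $G$. Bandelt, Oosten, Rutten and Spieksma showed that every nontrivial facet of the clique partitioning polytope of $H$ remains a facet for $G$, provided that each new vertex is adjacent to all of $H$. We allow each new vertex to miss up to two vertices, or any stable set, of $H$, and we determine exactly which nontrivial facets are then lost: certain triangle and degree inequalities. For every other fixed graph on the missed vertices it is NP-complete to decide whether a given facet survives. For three missed vertices this holds even when $H$ is complete. If each new vertex misses at most one vertex, we extend zero-lifting to all faces below a sharp bound on the codimension. Finally, we characterize when all nontrivial facets survive if $H$ is complete multipartite, split or triangle-free, and we show that this question is coNP-hard for $K_4$-free $H$.

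*Keywords:* Polyhedral combinatorics; Clique partitioning; Zero-lifting; Facets; Computational complexity

## 1. Introduction

Facets of a polytope associated with a graph are usually found on a small graph $H$ and then used on a larger graph $G$, with coefficient zero on the new edges. One would like to know when this *zero-lifting* again produces a facet. For the clique partitioning polytope, Bandelt et al. [2, Theorem 2.1] proved that it does so for every nontrivial facet, if $H$ is induced and every vertex outside $H$ is adjacent to every vertex of $H$. Their examples show that this hypothesis is not necessary, and that it cannot simply be dropped.

In this paper we determine how far it can be relaxed in terms of the graph $J$ formed by the vertices of $H$ that a new vertex misses. If $J$ has at most two vertices or no edges, then all nontrivial facets lift, apart from an explicit list of triangle and degree inequalities. For every other fixed $J$, deciding whether a given facet lifts is NP-complete. A second lifting theorem treats faces of lower dimension, under the assumption that each new vertex misses at most one vertex. For $H=K_m$ it says that every nonempty face of codimension at most $m-2$ keeps its codimension, and that this bound is best possible.

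The rest of this section contains definitions and an account of earlier work. Section 2 proves the two lifting theorems and derives, for a class of graphs $H$, an exact condition under which all nontrivial facets lift. Section 3 contains the hardness results.

### 1.1. The problem

A *clique partition* of a graph $G=(V,E)$ is a partition of $V$ into cliques, called *blocks*; singletons are allowed. Its characteristic vector $x\in\{0,1\}^E$ has $x_{ij}=1$ exactly when $i$ and $j$ share a block. The convex hull of these vectors is the clique partitioning polytope $P(G)$. It contains the origin and all unit vectors, so it is full-dimensional. A facet is *trivial* if it is defined by $x_e\ge 0$ or $x_e\le 1$ for some edge $e$.

Throughout, $H=(U,D)$ is an induced subgraph of $G$. For a nonempty face $F$ of $P(H)$, let $F^G$ consist of the points of $P(G)$ whose restriction to $D$ lies in $F$. If an inequality defines $F$, then its zero-lifting defines the face $F^G$. We say that $F$ *lifts* if $F^G$ has the same codimension in $P(G)$ as $F$ has in $P(H)$.

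### 1.2. Related literature

Grötschel and Wakabayashi [8] proved zero-lifting between complete graphs under an additional condition. That condition was removed independently by Deza et al. [6], Chopra and Rao [3] and Bandelt et al. [2]; see Irmai et al. [9] for a recent account. For non-complete graphs, the closest results we know are the theorem quoted above and Corollary 2.11 of [2], which is a sufficient condition on an individual inequality. The equations behind our Lemma 2.2 are taken from the proof of the former.

For the cut polytope, De Simone [5] gave a neighbourhood condition for zero-lifting on arbitrary graphs; see also [1]. Hardness of recognizing facets is known for other polytopes, for instance from Papadimitriou and Wolfe [13] and, for lifted multicuts, from Naumann et al. [11]. In our setting the inequality is already known to define a facet, and only one vertex is added.

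### 1.3. Notation

We write $\Gamma(i)$ for the set of neighbours of $i$ in $H$, and $\Gamma[i]:=\Gamma(i)\cup\{i\}$. For $v\in V\setminus U$, let $N_v$ be the set of neighbours of $v$ in $U$, and let $M_v:=U\setminus N_v$ be the set of vertices that $v$ *misses*. The set of edges inside $S$ is $E(S)$. For any vector $c$, the sum of its entries over an index set $A$ is $c(A)$. We also put $x(s,T):=\sum_{t\in T}x_{st}$.

For $s\in U$ and $T\subseteq\Gamma(s)$ with $|T|\ge2$, the *star inequality* is
$$x(s,T)-x(E(T))\le 1. \tag{1}$$
It is a *triangle inequality* if $T$ consists of two adjacent vertices, and a *degree inequality* if $T$ is stable. Inequality (1) is valid, and it defines a facet of $P(H)$ if and only if every vertex of $\Gamma(s)\setminus T$ has a neighbour in $T$ [2, Theorem 3.1].

An *$F$-partition* is a clique partition of $H$ whose vector lies in the face $F$. An *$F$-block* is a block of some $F$-partition. For $N\subseteq U$ we put
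$$K(F,N):=\{c\in\mathbb R^N\mid c(S)=0\text{ for every $F$-block } S\subseteq N\}.$$

Three elementary facts about a nontrivial facet $F$, defined by $a^{\mathrm T}x\le a_0$, will be used repeatedly.

- **(F1)** Every linear equation that holds on $F$ is a multiple of $a^{\mathrm T}x=a_0$.
- **(F2)** The ends of any edge of $H$ share a block in some $F$-partition and are separated in another.
- **(F3)** If $S$ is an $F$-block and $a$ vanishes on $E(S)$, then every singleton in $S$ is an $F$-block.

Here (F2) holds because $F$ is nontrivial, and (F3) follows by splitting $S$.

## 2. Two lifting theorems

The first theorem of this section concerns facets. The second concerns faces of higher codimension.

### 2.1. Only stars are lost

**Theorem 2.1.** *Let $H=(U,D)$ be an induced subgraph of $G=(V,E)$. Suppose that each $v\in V\setminus U$ satisfies at least one of the following conditions:*

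(i) *$|M_v|\le2$;*

(ii) *every $s\in N_v$ that forms a triangle with two vertices of $M_v$ has a neighbour $t\in U$ with $\Gamma[t]\subseteq N_v$.*

*Then a nontrivial facet of $P(H)$ fails to lift if and only if it is defined by a star inequality (1) with $s\in N_v$ and $T\subseteq M_v$ for some $v\in V\setminus U$. In that case it is defined by a triangle inequality or a degree inequality.*

Condition (ii) holds vacuously if $M_v$ is stable, if $N_v=\emptyset$, or if $H$ is triangle-free. The theorem of [2] is the case in which all sets $M_v$ are empty.

The proof uses two lemmas, neither of which assumes (i) or (ii). The first shows that the new vertices can be examined one at a time.

**Lemma 2.2.** *For every nonempty face $F$ of $P(H)$,*
$$\operatorname{codim}F^G=\operatorname{codim}F+\sum_{v\in V\setminus U}\dim K(F,N_v).$$

**Proof.** The codimension of a face is the dimension of the space of linear forms that are constant on it. So it suffices to show that $d\in\mathbb R^E$ gives a constant form on $F^G$ if and only if

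- its restriction to $D$ gives a constant form on $F$,
- it vanishes on $E(V\setminus U)$, and
- $(d_{uv})_{u\in N_v}\in K(F,N_v)$ for all $v\in V\setminus U$.

For necessity, extend the $F$-partitions by singletons; this gives the first property. We remain in $F^G$ if we then merge two adjacent new vertices, or add $v$ to a block contained in $N_v$. This gives the other two properties.

For sufficiency, consider a clique partition whose vector lies in $F^G$. Its trace on $U$ is an $F$-partition. Hence the block of a new vertex $v$ meets $U$ in the empty set or in an $F$-block contained in $N_v$. The edges outside $D$ therefore contribute zero to $d^{\mathrm T}x$. □

**Lemma 2.3.** *Let $F$ be a nontrivial facet of $P(H)$, let $N\subseteq U$ and let $c\in K(F,N)$. If $\Gamma[t]\subseteq N$, then $c$ vanishes on $\Gamma[t]$.*

**Proof.** The block of $t$ always lies in $N$, so every $x\in F$ satisfies
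$$c_t+\sum_{k\in\Gamma(t)}c_kx_{tk}=0. \tag{2}$$
Suppose that $c_j\ne0$ for some $j\in\Gamma(t)$. By (F1), the inequality defining $F$ then involves only edges at $t$. By (F2), some $F$-block contains $j$ but not $t$, and so $\{j\}$ is an $F$-block by (F3). This gives $c_j=0$, a contradiction. Thus $c$ vanishes on $\Gamma(t)$, and (2) gives $c_t=0$. □

**Proof of Theorem 2.1.** Suppose that $F$ is defined by (1) with $s\in N_v$ and $T\subseteq M_v$. Every $F$-block containing $s$ meets $T$. Hence the unit vector of $s$ lies in $K(F,N_v)$, and $F$ does not lift.

Conversely, suppose that the nontrivial facet $F$ defined by $a^{\mathrm T}x\le a_0$ does not lift. By Lemma 2.2 there are a vertex $v$ and a nonzero $c\in K(F,N_v)$. Write $N=N_v$, $M=M_v$ and $T_s=\Gamma(s)\cap M$. Given an $F$-partition with vector $x$, let $Y$ be the set of vertices of $N$ whose blocks meet $M$. The set $N\setminus Y$ is a disjoint union of $F$-blocks, so $c(Y)=c(N)$. We turn this identity into a linear equation in $x$.

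*Case 1: $v$ satisfies* (ii). By Lemma 2.3, $T_s$ is stable whenever $c_s\ne0$. For such $s$, the value $x(s,T_s)$ is $1$ if $s\in Y$ and $0$ otherwise. Therefore
$$\sum_{s\in N}c_s\,x(s,T_s)=c(N)\qquad\text{on }F. \tag{3}$$

*Case 2: $v$ does not satisfy* (ii). Then $M$ contains an edge $uu'$, and $M=\{u,u'\}$ by (i). Now $x(s,T_s)$ is $1+x_{uu'}$ if $s\in Y$ and $0$ otherwise. Therefore
$$\sum_{s\in N}c_s\,x(s,T_s)-c(N)\,x_{uu'}=c(N)\qquad\text{on }F. \tag{4}$$

Fix $s$ with $c_s\ne0$. By Lemma 2.3, $T_s\neq\emptyset$, so the left-hand side of (3) or (4) is a nonzero form. It involves no edge of $E(N)$. By (F1), $a$ vanishes on $E(N)$.

If $s$ belonged to an $F$-block inside $N$, then $\{s\}$ would be an $F$-block by (F3), which contradicts $c_s\ne0$. Hence $s\in Y$ for every $F$-partition. By (F2) this forces $|T_s|\ge2$, so that $T_s=\{u,u'\}$ in Case 2. In both cases we obtain
$$x(s,T_s)-x(E(T_s))=1\qquad\text{on }F.$$
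Thus $F$ is defined by (1) with $T=T_s$. This is a degree inequality in Case 1 and a triangle inequality in Case 2. □

Without (i) and (ii), other facets can be lost.

**Example 2.4.** Let $H=K_5$ with $U=S\cup T$, $|S|=2$ and $|T|=3$. The 2-partition inequality
$$\sum_{s\in S}x(s,T)-x(E(S))-x(E(T))\le2$$
defines a facet $F$ [8]. Every $F$-block that meets $S$ also meets $T$. If we add one vertex $v$ with $N_v=S$, then $F^G$ has codimension three by Lemma 2.2.

For many graphs $H$, Theorem 2.1 allows us to replace the hypothesis of [2] by a necessary and sufficient one. A *tailed triangle* consists of five distinct vertices $s,u,u',t,w$ such that $su,su',uu',st,tw$ are edges and $tu,tu',sw$ are not. The pairs $wu$ and $wu'$ are unrestricted.

A tailed triangle contains a triangle, a vertex adjacent to neither end of an edge, and an induced $2K_2$ or $C_4$. Hence triangle-free, complete multipartite and split graphs have none.

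**Corollary 2.5.** *Suppose that $H$ has no tailed triangle. Then all nontrivial facets of $P(H)$ lift if and only if the following holds.*

(∗) *For each $v\in V\setminus U$, every $s\in N_v$ with at least two neighbours in $M_v$ has a neighbour $t\in N_v$ with $\Gamma(s)\cap\Gamma(t)\cap M_v=\emptyset$.*

**Proof.** Suppose that (∗) fails at $v$ and $s$, and put $T=\Gamma(s)\cap M_v$. Every vertex of $\Gamma(s)\setminus T$ has a neighbour in $T$, so (1) defines a facet. This facet does not lift, by the first paragraph of the preceding proof, which uses neither (i) nor (ii).

Now assume (∗). Let $s\in N_v$ form a triangle with $u,u'\in M_v$, and take $t$ from (∗). A neighbour $w\in M_v$ of $t$ would complete a tailed triangle. Hence $\Gamma[t]\subseteq N_v$, and condition (ii) holds.

It remains to exclude a facet $F$ defined by (1) with $s\in N_v$ and $T\subseteq M_v$. Take $t$ from (∗) again. By (F2) some $F$-block contains $s$ and $t$. This block meets $T$, contrary to the choice of $t$. □

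The following special case of Theorem 2.1 and Corollary 2.5 covers all nontrivial facets known for complete graphs.

**Corollary 2.6.** *Let $H=K_m$ with $m\ge3$. All nontrivial facets of $P(H)$ lift if and only if every new vertex has either no neighbour or at least $m-1$ neighbours in $H$. If every new vertex has either no neighbour or at least $m-2$ neighbours in $H$, then all nontrivial facets not defined by triangle inequalities lift.*

### 2.2. Faces of higher codimension

For a graph $H$ with at least one edge, put
$$\xi(H):=\min_{ij\in D}|\Gamma[i]\cup\Gamma[j]|-1 .$$
In particular, $\xi(K_m)=m-1$.

**Theorem 2.7.** *Let $H$ be a proper induced subgraph of $G$ with at least one edge, and suppose that $|M_v|\le1$ for all $v\in V\setminus U$. Then every nonempty face of $P(H)$ of codimension less than $\xi(H)$ lifts, and some face of codimension $\xi(H)$ does not.*

**Proof.** Suppose that $F$ does not lift, and take a nonzero $c\in K(F,N_v)$. If $M_v=\{u\}$, extend $c$ to $U$ by $c_u:=-c(N_v)$. Then $c(U)=0$, so in any $F$-partition the block of $u$ also has sum zero. Whether or not $M_v$ is empty, we thus have $c(S)=0$ for all $F$-blocks $S$. Hence (2) holds on $F$ for every $t\in U$.

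Choose $i$ with $c_i\ne0$. An $F$-block containing $i$ contains a neighbour $j$ of $i$ with $c_j\ne0$. We claim that the linear parts of the equations (2) for $t\in(\Gamma[i]\cup\Gamma[j])\setminus\{j\}$ are independent.

Let $\lambda$ be the coefficient vector of a linear relation among them, extended by zero to $U$. Then
$$\lambda_tc_k+\lambda_kc_t=0\qquad\text{for every }tk\in D.$$
Since $\lambda_j=0$, the edge $ij$ gives $\lambda_i=0$. The other edges at $i$ and $j$ then give $\lambda=0$. This proves the claim, and so $\operatorname{codim}F\ge\xi(H)$.

For the second assertion, let $ij$ attain the minimum and let $F$ be the face $x_{ij}=1$. Form $H'$ by replacing $i$ and $j$ with one vertex adjacent to their common neighbours. Then $F$ is affinely isomorphic to $P(H')$. As $H'$ has $|D|-\xi(H)$ edges, $\operatorname{codim}F=\xi(H)$.

Every $F$-block contains both or neither of $i$ and $j$. So, for any new vertex $v$, the difference of their unit vectors restricts to a nonzero element of $K(F,N_v)$. Hence $F$ does not lift. □

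## 3. The limits of zero-lifting

We now show that, unless P = NP, there is no efficient analogue of Theorem 2.1 for any other graph on the missed vertices, and no efficient analogue of Corollary 2.5 for all graphs $H$.

### 3.1. Lifting a given facet

Fix a graph $J$. An instance of $\mathrm{LIFT}(J)$ consists of graphs $G$ and $H$ such that $V=U\cup\{v\}$ and $M_v$ induces a copy of $J$, together with a rational inequality that is promised to define a nontrivial facet $F$ of $P(H)$. The question is whether $F$ lifts.

By Lemma 2.2, a positive answer is certified by at most $|N_v|$ $F$-partitions whose blocks inside $N_v$ have incidence vectors spanning $\mathbb R^{N_v}$. In this sense the promise problem belongs to NP. Our reductions always keep the promise.

**Theorem 3.1.** *If $J$ has at most two vertices or no edges, then $\mathrm{LIFT}(J)$ is solvable in polynomial time. For every other $J$ it is NP-complete, even for left-hand side coefficients in $\{0,1\}$.*

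The reduction uses stable set inequalities. Inequalities of this kind are known for clique partitioning on complete graphs [12] and for linear ordering [10]; we prove the version that we need.

An edge of a graph with stability number $\alpha$ is *critical* if it is the only edge inside some set of $\alpha+1$ vertices. Call a graph *full* if the incidence vectors of its maximum stable sets span the whole space. As observed by Chvátal [4], a graph is full if its critical edges form a connected spanning subgraph. Indeed, each critical edge gives two maximum stable sets that differ only in its ends. A vector orthogonal to all maximum stable sets is therefore constant, and hence zero.

**Lemma 3.2.** *Let $\Phi$ be a graph on a set $T$, $|T|\ge2$, with stability number $\alpha$. Let $H$ be a graph on $U=T\cup\{s\}$ that contains the complement of $\Phi$ and all edges from $s$ to $T$. Let $D_0$ be the set of edges common to $H$ and $\Phi$. Suppose that*

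(a) *$\Phi$ is full,*

(b) *for any two nonadjacent vertices of $\Phi$, some maximum stable set avoids both, and*

(c) *all edges in $D_0$ are critical in $\Phi$.*

*Then $x(s,T)-x(D_0)\le\alpha$ defines a nontrivial facet $F$ of $P(H)$, and every singleton in $T$ is an $F$-block. For $M\subseteq T$, we have $K(F,U\setminus M)=\{0\}$ if and only if some maximum stable set of $\Phi$ avoids $M$.*

**Proof.** Blocks without $s$ contribute at most zero to the left-hand side. A block $A\cup\{s\}$ contributes $|A|$ minus the number of edges of $\Phi$ inside $A$. Deleting one end of each such edge leaves a stable set of at least that size. So the inequality is valid, and every $F$-block containing $s$ contains a maximum stable set. Conversely, for every maximum stable set $I$, the block $I\cup\{s\}$ together with singletons forms an $F$-partition.

Let $d^{\mathrm T}x=d_0$ hold on $F$. The partitions just described, together with (a), give $d_{st}=d_0/\alpha$ for all $t\in T$. If $i$ and $j$ are nonadjacent in $\Phi$, then by (b) they are singletons in one of these partitions, and merging them gives $d_{ij}=0$. If $e\in D_0$ is the only edge of $\Phi$ in an $(\alpha+1)$-set $A$, the block $A\cup\{s\}$ gives $d_e=-d_0/\alpha$. Thus $F$ is a facet, and it is nontrivial because $|T|\ge2$.

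No vertex $t$ lies in all maximum stable sets. Otherwise their incidence vectors $y$ would satisfy $y(T)=\alpha y_t$, contrary to (a). So every singleton in $T$ is an $F$-block. Consequently $K(F,U\setminus M)=\{0\}$ exactly when some $F$-block containing $s$ avoids $M$. The first paragraph now gives the last assertion. □

**Proof of Theorem 3.1.** In the first case Theorem 2.1 applies, and it suffices to inspect the inequality.

In the second case, choose three vertices $u_1,u_2,u_3$ of $J$ that span at least one edge, and put $M=\{u_1,u_2,u_3\}$. Assume for the moment that $J$ has no further vertices. We reduce from satisfiability. Take a formula with $n\ge2$ variables and $m\ge2$ nonempty clauses, and put $k=n+m-1$.

We start from a standard graph $R$ on $A_0\cup B_0$. The set $A_0$ consists of the $2n$ literals, with complementary literals adjacent. The set $B_0$ consists of a clique $\{(C,\ell)\mid\ell\in C\}$ for each clause $C$. In addition, $(C,\ell)$ is adjacent to $\neg\ell$. The stability number of $R$ is at most $k+1$, with equality exactly when the formula is satisfiable.

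The graph $\Phi$ has three parts $A$, $B$ and $Z$.

- To obtain $A\supseteq A_0$, take a cycle of length $2k+1$ and replace $n$ pairwise nonadjacent vertices by the $n$ cliques of $A_0$. Each new vertex inherits both neighbours of the vertex it replaces. Obtain $B\supseteq B_0$ in the same way. Both parts have stability number $k$. Both are full, because the edges arising from the cycle are critical.
- The part $Z$ is a cycle of length $2k+3$ through $u_1,u_2,u_3$. Each of the three arcs between these vertices has an even number of inner vertices, and this number is zero exactly when the ends of the arc are nonadjacent in $J$. This can be arranged because $2k\ge6$ and $M$ spans an edge of $J$.

Between $A_0$ and $B_0$ use the edges of $R$, and join all other pairs in $A\times B$. Join $A$ completely to $Z\setminus\{u_1\}$, and $B$ completely to $Z\setminus\{u_2\}$.

Every stable set of $\Phi$ lies in one of
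$$Z,\qquad A\cup\{u_1\},\qquad B\cup\{u_2\},\qquad A_0\cup B_0.$$
Hence $\alpha=k+1$. A vector orthogonal to all maximum stable sets vanishes on $Z$, since odd cycles are full. It then vanishes on $A$ and on $B$, since these parts are full. This proves (a).

The graph $Z-\{u_1,u_2\}$ is bipartite with $2k+1$ vertices, so it contains a stable set of size $k+1$. With one maximum stable set in $A\cup\{u_1\}$ and one in $B\cup\{u_2\}$, we have three pairwise disjoint maximum stable sets. This proves (b).

Apply Lemma 3.2 with $D_0=\emptyset$, and add a vertex $v$ with $N_v=U\setminus M$. By construction, $M$ induces $J$ in $H$. The graph $Z-M$ has a perfect matching with $k$ edges, so a maximum stable set avoiding $M$ must lie in $A_0\cup B_0$. Thus $F$ lifts if and only if the formula is satisfiable.

If $J$ has further vertices, attach them using only the edges of $J$, and do not join them to $v$. Their neighbours in the original graph $H$ lie in $M$, whose singletons are $F$-blocks. So they contribute nothing to the sum in Lemma 2.2. The inequality therefore defines a facet for the enlarged graph $H$, and the answer does not change. □

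### 3.2. Complete graphs with three edges removed

In the preceding reduction $H$ is far from complete. The threshold between two and three missed vertices is, however, already present for complete $H$.

**Theorem 3.3.** *Let $G$ arise from $H=K_m$ by adding one vertex that misses exactly three vertices. Deciding whether a given nontrivial facet of $P(K_m)$ lifts is NP-complete, even for left-hand side coefficients in $\{0,\pm1\}$.*

**Proof.** We reduce from set splitting [7, Problem SP4]: given a nonempty family $\mathcal S$ of nonempty subsets of a set $X$, are there two disjoint subsets of $X$ that both meet every member of $\mathcal S$? We may assume that $|X|\ge3$ and that no member contains another.

To use Lemma 3.2 with $H$ complete, we need a graph $\Phi$ all of whose edges are critical. We build it from a formula with no redundant part, in the spirit of the minimally unsatisfiable formulas of [13].

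*The formula.* The variables are $p,h,h'$ and $g_i,g_i'$ for $i\in X$. The clauses are

- the *left* clauses $h\vee p$ and $h\vee\bigvee_{i\in S}g_i$ for $S\in\mathcal S$,
- the *right* clauses $h'\vee\bigvee_{i\in S}g'_i$ for $S\in\mathcal S$,
- the *links* $\neg g_i\vee\neg g_i'$ for $i\in X$.

Every variable occurs, and every clause has at least two variables. For every clause there is another one that shares no variable with it.

Each clause $C$ is falsified by an assignment $\sigma_C$ under which every other clause has a true literal on a variable outside $C$:

- For a left clause, make its variables and all $g'_i$ false, and all other variables true.
- For a right clause, make its variables and all $g_i$ false, and all other variables true.
- For a link, make its variables and $h,h'$ true, and all other variables false.

*The graph.* The vertex set of $\Phi$ is partitioned into the following cliques:

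- a singleton $\{q\}$,
- a pair $\{\ell,\neg\ell\}$ for each variable,
- $Q_C=\{r_C\}\cup\{(C,\ell)\mid\ell\in C\}$ for each clause $C$,
- one clique with a vertex $y_C$ for each clause $C$.

Let $\kappa$ be the number of these cliques. In addition, for every clause $C$ and every $\ell\in C$, join $q$ to $r_C$, join $(C,\ell)$ to $\neg\ell$, and join $y_C$ to $\ell$. The graph is connected.

Suppose that a stable set contains $q$ and $y_C$ and meets $Q_C$. Then it contains some $(C,\ell)$, and hence neither $\ell$ nor $\neg\ell$. So no stable set meets all $\kappa$ cliques.

We have $\alpha=\kappa-1$, as shown by two kinds of stable sets.

- $I_C$ consists of $q$, $y_C$, the literals true under $\sigma_C$, and one vertex $(C',\ell')$ for each $C'\ne C$. Here $\ell'$ is true under $\sigma_C$ and its variable is outside $C$.
- For any assignment $\sigma$ falsifying $C$, the set $L(C,\sigma)$ consists of $y_C$, the literals true under $\sigma$, and all vertices $r_{C'}$.

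*All edges are critical.* For each edge we give a set of $\kappa$ vertices that contains no other edge.

1. For the edge from $q$ to $r_C$, add $r_C$ to $I_C$. For the edge from $(C,\ell)$ to $\neg\ell$, add $(C,\ell)$ to $I_C$.
2. For the edge from $y_C$ to $\ell$, add $(C,\ell)$ to $I_C$ and replace $\neg\ell$ by $\ell$.
3. For the edge from $\ell$ to $\neg\ell$, take a clause $C$ without this variable, and add the missing one of the two literals to any $L(C,\sigma)$.
4. For an edge inside $Q_{C'}$, take a clause $C$ that shares no variable with $C'$. Let $\sigma$ falsify $C$ and make all literals of $C'$ true. In $L(C,\sigma)$, replace $r_{C'}$ by the two ends of the edge.
5. For an edge $y_Cy_{C'}$ such that some $\sigma$ falsifies both clauses, add $y_{C'}$ to $L(C,\sigma)$.
6. For any other edge $y_Cy_{C'}$, we may assume that $C'$ is a link $\neg g\vee\neg g^*$ and that $g\in C$. Then $I_C$ contains $\neg g$, $\neg g^*$ and $(C',\neg g^*)$. Replace these three vertices by $g^*$, $(C',\neg g)$, $(C,g)$ and $y_{C'}$. No other edge arises, because $\neg g^*$ occurs only in $C'$ and $g^*\notin C$.

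This proves (c) and, since $\Phi$ is connected, also (a).

*Condition* (b). The set $L(C,\sigma)$ stays stable if vertices $r_{C'}$ are replaced by vertices $(C',\ell)$ with $\ell$ true under $\sigma$. Given two nonadjacent vertices, we impose at most one requirement for each.

- To avoid a literal, require it to be false.
- To avoid $r_{C'}$, require a chosen literal of $C'$ to be true, and make the replacement.
- To avoid $y_{C'}$, require $C\ne C'$.

The vertex $q$ is always avoided. So is a given vertex $(C',\ell)$, because the other given vertex is then not $r_{C'}$. As every clause has at least two variables, two requirements on truth values can be placed on different variables. Each requirement concerns at most one of the $|X|\ge3$ links. We let $C$ be a link that is not concerned, and we choose $\sigma$ to falsify $C$ and meet the requirements. This proves (b).

*The missed vertices.* Put $M=\{p,\neg p,h'\}$. By Lemmas 2.2 and 3.2, it remains to show that a maximum stable set avoiding $M$ exists if and only if $\mathcal S$ can be split.

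Such a set $I$ meets all $\kappa$ cliques except $\{p,\neg p\}$. So it contains $q$, some $y_C$ and some $(C,\ell)$, and it contains neither $\ell$ nor $\neg\ell$. Hence $\ell=p$ and $C=h\vee p$. It follows that $h\notin I$, and $h'\notin I$ by assumption. Each other clause $C'$ has a vertex $(C',\ell')$ in $I$, and then $\ell'\in I$. Therefore $\{i\mid g_i\in I\}$ and $\{i\mid g'_i\in I\}$ meet every member of $\mathcal S$. The links show that these two sets are disjoint.

Conversely, given two such sets, let the variables $g_i$ and $g'_i$ indicate membership in them, and make $h,h'$ false. Take $q$, $y_{h\vee p}$, $(h\vee p,\,p)$ and the true literals of all variables other than $p$. For each other clause $C'$, add one vertex $(C',\ell')$ with $\ell'$ true. The result is a stable set of size $\kappa-1$ that avoids $M$. □

### 3.3. Lifting all facets

Corollary 2.5 gives a polynomial test for whether all nontrivial facets lift when $H$ is triangle-free. The situation changes once cliques of size three are allowed.

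**Theorem 3.4.** *Given $G$ and $H$, it is coNP-hard to decide whether all nontrivial facets of $P(H)$ lift. This holds even if $H$ is $K_4$-free and $G$ has only one additional vertex.*

**Proof.** Take a formula with at least one clause, in which no clause is empty or contains complementary literals. Let $\Lambda$ be the set of all literals on its variables. We construct $H$ on $U=N\cup M$ and add a vertex $v$ with $N_v=N$.

The set $N$ consists of a vertex $r$, the literals, a vertex $t_\ell$ for each literal, a vertex $t_C$ for each clause, and a partner $t'$ for each of these vertices $t$. There are two kinds of edges inside $N$:

- *bare* edges $\{\ell,\neg\ell\}$, $\{t_\ell,\ell\}$, $\{t_C,r\}$ and $\{t,t'\}$;
- *capped* edges $\{r,\ell\}$ and $\{t_\ell,r\}$ for $\ell\in\Lambda$, and $\{t_C,\ell\}$ for $\ell\in C$.

The set $M$ consists of

- a vertex $m_e$ adjacent to both ends of $e$, for each capped edge $e$;
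- a vertex $z$;
- two adjacent vertices $b_s,b'_s$, both adjacent to $s$ and to $z$, for each $s\in\Lambda\cup\{r\}$;
- a vertex $h_s$ adjacent only to $s$, for each $s\in\Lambda\cup\{r,z\}$.

There are no other edges. The graph $H$ is $K_4$-free, and every clique containing a bare edge lies in $N$. We show that some nontrivial facet fails to lift if and only if the formula is satisfiable.

*From a facet to an assignment.* Let $F$ be a nontrivial facet, and let $c\in K(F,N)$ be nonzero. Lemma 2.3, applied at each $t'$, gives $c_t=c_{t'}=0$. By (F2), each bare edge lies in an $F$-block $S$, and $c(S)=0$ because $S\subseteq N$.

The edge $\{t_\ell,\ell\}$ gives $c_\ell\in\{0,-c_r\}$. Hence $c_r\ne0$, and we may assume $c_r=1$. The edge $\{\ell,\neg\ell\}$ shows that $c_\ell$ and $c_{\neg\ell}$ are not both $-1$. The edge $\{t_C,r\}$ shows that $c_\ell=-1$ for some $\ell\in C$. So making the literals with $c_\ell=-1$ true satisfies the formula.

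*From an assignment to a facet.* Fix a satisfying assignment. Let $W$ consist of $r$, $z$ and the true literals, and let $w\in\{0,1\}^U$ be its incidence vector. Inside $N$, put $a_{r\ell}=2$ for each true literal $\ell$, and $a_e=0$ for all other edges. For a capped edge $e=ij$, with its ends in any fixed order, put
$$a_{im_e}=w_i,\qquad a_{jm_e}=w_j-a_{ij}.$$
Finally, put
$$a_{sh_s}=a_{sb_s}=a_{sb'_s}=w_s,\qquad a_{zb_s}=a_{zb'_s}=1,\qquad a_{b_sb'_s}=-1$$
whenever these edges exist.

We claim that every clique $S$ satisfies $a(E(S))\le w(S)$, and we call $S$ *balanced* if equality holds. A clique meeting $M$ lies in one of the sets
$$\{i,j,m_e\},\qquad\{s,b_s,b'_s\},\qquad\{z,b_s,b'_s\},\qquad\{s,h_s\},$$
and there the claim is immediate from the definitions.

A clique $S\subseteq N$ contains at most one true literal. If it contains both $r$ and a true literal, both sides equal $2$. Otherwise $a(E(S))=0$. This proves the claim. It also shows that a clique $S\subseteq N$ is balanced exactly when $c(S)=0$, where $c$ is $1$ on $r$, $-1$ on the true literals and $0$ elsewhere.

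Summing over blocks shows that $a^{\mathrm T}x\le|W|$ is valid. The face $F$ that it defines contains the partition whose only nonsingleton blocks are $\{s,h_s\}$ for $s\in W$. All $F$-blocks are balanced, so $c\in K(F,N)$ and $F$ does not lift. It remains to prove that $F$ is a facet.

Let $d^{\mathrm T}x=d_0$ hold on $F$. Put $\gamma_s=d_{sh_s}$ for $s\in W$, and $\gamma_s=0$ otherwise. The partition just mentioned gives $d_0=\gamma(W)$. Any balanced clique $S$ with $|S|\ge2$ is completed to an $F$-partition by the blocks $\{s,h_s\}$, $s\in W\setminus S$, and singletons. Hence
$$d(E(S))=\gamma(S)\qquad\text{for all such }S. \tag{5}$$

For $s\in W\setminus\{z\}$, apply (5) to $\{s,b_s\}$, $\{s,b'_s\}$ and $\{s,b_s,b'_s\}$. This gives $d_{b_sb'_s}=-\gamma_s$. The corresponding cliques through $z$ give $d_{b_sb'_s}=-\gamma_z$. So $\gamma=\gamma_zw$. After subtracting $\gamma_z$ times the equation $a^{\mathrm T}x=|W|$, we may assume that $\gamma=0$.

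We now use (5) to show that $d=0$.

1. The cliques $\{s,h_s\}$, $\{s,b_s\}$, $\{s,b'_s\}$, $\{z,b_s\}$, $\{z,b'_s\}$ and $\{z,b_s,b'_s\}$ are always balanced. So $d$ vanishes on their edges.
2. For a capped edge $e=ij$, the cliques $\{i,m_e\}$ and $\{i,j,m_e\}$ are balanced. So is $\{j,m_e\}$ if $a_e=0$, and so is $\{i,j\}$ if $a_e=2$. Thus $d$ vanishes on the whole triangle.
3. Each bare edge is the only bare edge of some balanced clique. These cliques are $\{t,t'\}$; $\{r,\ell,\neg\ell\}$; $\{t_\ell,\ell\}$ for false $\ell$; $\{t_\ell,\ell,r\}$ for true $\ell$; and $\{t_C,r,\ell\}$ for a true $\ell\in C$. So $d$ vanishes on the bare edges as well.

Hence $F$ is a facet. It is nontrivial because $a$ has more than one nonzero entry. □

In this construction every vertex of $N$ is an end of a bare edge, so condition (∗) holds. Any satisfiable formula therefore also shows that the restriction on $H$ in Corollary 2.5 cannot be omitted.
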